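# On the Recurrence of Fictitious Play to Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

We ask whether continuous time fictitious play, when it fails to converge, must stay away from equilibrium. For every $\kappa\ge3$ we construct an open set of $\kappa\times\kappa$ games, each with a unique and completely mixed equilibrium, in which from almost every initial condition the beliefs do not converge but return to every neighborhood of the equilibrium. In these games the initial conditions that do lead to convergence form a dense set of measure zero.

## 1. Introduction

In fictitious play (Brown 1951) each player responds optimally to the empirical distribution of the opponent's past choices. Robinson (1951) proved that these distributions, the players' beliefs, approach the set of equilibria in every zero-sum game. Shapley (1964) found a $3\times3$ game in which they do not.

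Krishna and Sjöström (1998), building on Rosenmüller (1971), showed that for cyclic play this failure is typical. In almost all games, continuous time fictitious play (CFP) cannot follow one cycle from an open set of initial conditions and converge to an equilibrium in which both players use more than two strategies. The run-lengths obey a volume preserving linear recursion, and generically they grow exponentially. Krishna and Sjöström note that convergence from exceptional initial conditions remains possible, and they exhibit a two-dimensional set of these in Shapley's game.

Nonconvergence of this kind has two further features. The beliefs stay at a positive distance from the equilibrium, and a small change in the initial condition does not restore convergence. Does nonconvergence in a generic game always have these features?

Our main result (Theorem 1) is that both can fail on an open set of games, for every support size $\kappa\ge3$. From almost every initial condition the equilibrium is a limit point of the beliefs without being their limit, and the closest approach by time $t$ lies between two negative powers of $\log t$. Every open set of initial conditions contains some from which CFP converges at rate $1/t$. The games can be chosen so that these convergent initial conditions have Hausdorff dimension as close to full as desired.

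The result separates the two uses of fictitious play. As a model of learning, CFP fails in these games with probability one. As a method of computation, stopped once the beliefs form a good enough approximate equilibrium, it succeeds with probability one, though very slowly.

The closest earlier work is van Strien and Sparrow (2011), which continues Sparrow, van Strien and Harris (2008). For an open set of $3\times3$ games they find infinitely many cyclic and aperiodic paths that reach the equilibrium in finite time. In those games a Shapley cycle attracts an open set of initial conditions, so the convergent ones are not dense. We use their idea that long stretches of play in a $2\times2$ subgame magnify small differences. Chaotic paths were found earlier by Cowan (1992). Biggar and Papadimitriou (2026) give a spectral test for the stability of a cycle.

## 2. Fictitious play

Let $(A,B)$ be a $\kappa\times\kappa$ game, and identify pure strategies with unit vectors.

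DEFINITION 1. A continuous path of mixed strategies $(p(t),q(t))$, $t\ge1$, is a *CFP* if the right derivatives of $tp(t)$ and $tq(t)$ are pure best responses to $q(t)$ and $p(t)$, respectively.

The *scores* are $x=tAq$ and $y=tB^Tp$, each taken modulo constant vectors. The *state* is $(x,y)\in\mathbb R^{2\kappa-2}$. Each player uses a strategy with the highest score. During a *run* of the pair $(i,j)$, the velocity of $x$ is column $j$ of $A$ and the velocity of $y$ is row $i$ of $B$.

A game is *nondegenerate* if the entries of each column of $A$ are distinct, the entries of each row of $B$ are distinct, and the initial state determines $(p(1),q(1))$. These games form an open dense set.

DEFINITION 2. A switch is *simple* if one player has exactly two best responses and the other has one. A CFP is *regular* if best responses are unique at $t=1$, all switches are simple, and only finitely many occur in any bounded time interval.

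In a nondegenerate game a simple tie is broken at once, in favor of the strategy that does better against the opponent's current choice. This is the better response property of Monderer and Sela (1997). In particular, a regular CFP is the only CFP with its initial condition. The next lemma is essentially known, and we include a proof for completeness.

LEMMA 1. *In a nondegenerate game, if the initial condition lies outside countably many "exceptional" hyperplanes, then the $n$th switch is simple for every $n$. Almost every initial condition has a regular CFP.*

PROOF. Fix a finite sequence of play. Each run projects the state along its velocity onto an indifference hyperplane. The velocity is transversal to the hyperplanes on which the run begins and ends. Hence the state at the last switch is an affine function of the initial condition, and this function maps onto the last hyperplane. A second tie therefore confines the initial condition to a hyperplane, as does a tie at $t=1$.

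The velocity normal to an indifference hyperplane is the same on both sides, since it depends only on the player who does not switch. So the map from the initial state to the state and time of the $n$th switch carries volume to flux, that is, to normal speed $\times$ area $\times$ time. A path with simple switches can be retraced uniquely, so the images for different $n$ are disjoint. The total flux through a bounded region in bounded time is finite. Thus the number of switches before any given time is an integrable function of the initial condition. □

## 3. The main result

For a game with a unique equilibrium $(p^*,q^*)$, let $D(t)$ be the distance from $(p(t),q(t))$ to $(p^*,q^*)$.

THEOREM 1. *Let $\kappa\ge3$ and $0<\beta<2\kappa-2$. There are a nonempty open set $\mathcal U$ of $\kappa\times\kappa$ games and a number $\mu>0$ such that every game in $\mathcal U$ has a unique equilibrium, which is completely mixed, and has the following properties.*

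*(a) For almost every initial condition,*
$$\liminf_{t\to\infty}D(t)=0<\limsup_{t\to\infty}D(t),$$
*and for all sufficiently large $t$,*
$$(\log t)^{-2}\le\min_{1\le s\le t}D(s)\le(\log t)^{-\mu}.$$

*(b) In every nonempty open set of initial conditions, those whose CFP is regular and has $tD(t)$ bounded form a set of Hausdorff dimension at least $\beta$.*

### 3.1. An outline of the proof

*Step 1: Reduction.* The games (§4) consist of a version of Matching Pennies, an option for player 2 to cheat, and an option for player 1 to inspect. Play falls into rounds, each made of one inspection and many loops of Matching Pennies (§5). A number $S$ measures the size of a round. Most rounds increase $S$, but an inspection at a particular phase of the loop reduces it.

*Step 2: Expansion.* The many loops make the phase of the next inspection very sensitive to the current one. A short segment of initial conditions is thus stretched across all phases. On average $S$ grows exponentially, which prevents convergence (§6).

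*Step 3: Steering.* By selecting subsegments we can prescribe the phases. We use this freedom to bring all the scores into a controlled position, and then to raise or lower $S$ at will (§7). Keeping $S$ bounded gives (b). Long descents occur by chance along almost every path, which gives (a).

## 4. The games

Let $k=\kappa-2$. Each player has strategies $0,1,2_1,\dots,2_k$. The last $k$ are called *twins* and have *type* 2, while strategies 0 and 1 are their own types. Apart from small terms, payoffs depend only on types:

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | $0,\ 0$ | $0,\ -1$ | $0,\ 1$ |
| **1** | $1,\ 0$ | $-N,\ f$ | $-1,\ -2f/N$ |
| **2** | $0,\ 0$ | $-2N,\ N-1$ | $M,\ -M$ |

Here $f=8(k+3)$. We choose $N$ large, then $M$ large, and then $\varepsilon>0$ small. Put
$$\sigma=1-\frac1N-\frac2{N^2},\qquad \Lambda=\frac{2(1+1/f)}{\sigma},\qquad \tau=M^{-1/2},\qquad\delta=\varepsilon^2 .$$
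Note that $2<\Lambda<5/2$.

Constants in $O(\cdot)$ depend only on $k$. The positive constants $c,C$, and those in $O_N(\cdot)$, depend only on $k$ and $N$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ with $k,N,M$ fixed, uniformly in the game and the state.

Normalize $x_0=y_0=0$, and write $\ell=x_1$ and $m=y_1$. Define further linear coordinates $\bar\phi,\bar\psi\in\mathbb R$ and $X,Y\in\mathbb R^k$, with $\sum X_a=\sum Y_a=0$, by
$$
\begin{aligned}
x_{2_a}&=\bar\phi+\delta(X_a+\hat aL),& L&=\ell/N+2N\bar\phi/M,\\
y_{2_a}&=\bar\psi+\delta(-Y_a+\hat aL^*),& L^*&=m/N-2N\bar\psi/M,
\end{aligned}\tag{1}
$$
where $\hat a=a-(k+1)/2$. Up to constants that do not affect best responses, a game is specified by the velocities of these coordinates.

Let $v_a$ be the $a$th unit vector of $\mathbb R^k$ minus $(1/k,\dots,1/k)$. The *model velocities* are as follows.

- The velocities of $\ell$ and $\bar\phi$ are player 1's payoffs in rows 1 and 2 of the table. Those of $m$ and $\bar\psi$ are player 2's payoffs in columns 1 and 2.
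- $\dot X=(N/\Lambda)v_a$ when player 2 uses $2_a$, and $\dot X=0$ when he uses 0 or 1.
- $\dot Y=Nv_a$ when player 1 uses $2_a$, and $\dot Y=0$ when she uses 0 or 1.

DEFINITION OF $\mathcal U$. Let $\mathcal U$ be the set of nondegenerate games whose velocities differ from the model velocities by less than $\varepsilon$ in each coordinate, and in which every row $2_a$ is strictly worse than row 0 against column 0.

This set is open. It is nonempty, since the last requirement is met by giving $\bar\phi$ the velocity $-\varepsilon/2$ against column 0.

Let $\phi=\max_ax_{2_a}$ and $\psi=\max_ay_{2_a}$. The types in use are determined by $(\ell,\phi,m,\psi)$, whose velocities are always within $o(1)$ of those in the table. We write $ij$ for a pair of types.

Player 1 ranks her types $2\prec0\prec1$ against type 0, $2\prec1\prec0$ against type 1, and $1\prec0\prec2$ against type 2. Player 2 ranks his types $1\prec0\prec2$ against type 0, and $2\prec0\prec1$ otherwise. By the better response property, player 2 enters type 2 only against row 0, player 1 enters type 2 only against type 2, and the pair 12 is never entered.

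LEMMA 2. *Every game in $\mathcal U$ has a unique equilibrium, and it is completely mixed.*

PROOF. First take an equilibrium of the $3\times3$ table. If $q_2=0$, then row 1 beats row 2, so $p_2=0$. The remaining $2\times2$ game forces $p=(f,1,0)/(f+1)$, against which column 2 is strictly best. Hence $q_2>0$, and so $p_0\ge2fp_1/N+Mp_2$.

In particular $p_0>0$, so $\ell,\phi\le0$ and $q_1>0$. Then $p_0\le fp_1+(N-1)p_2$, which forces $p_1>0$. So $\ell=0$, whence $q_0>0$ and $m=\psi=0$. This gives $p_2>0$.

Now take a limit, as $\varepsilon\to0$, of equilibria of games in $\mathcal U$. Its type frequencies are an equilibrium of the table, so eventually all types are used. Then $\ell=\phi=m=\psi=0$ and $L,L^*\to0$. By (1), in the limit $p_{2_a}>0$ only if $q_{2_a}$ is largest among the twins, and $q_{2_a}>0$ only if $p_{2_a}$ is smallest. Starting from any $a$ with $p_{2_a}>0$, we see that all these frequencies are positive.

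Thus for small $\varepsilon$ every equilibrium is completely mixed. Its state is 0, so it is unique by nondegeneracy. □

It follows that $tD(t)$ is a norm of the state.

## 5. The rounds of play

**Loops.** Call a switch $01\to00$ a *start*. At a start $m=0$, and we write
$$r=-\ell,\qquad w=-\psi,\qquad e=-\phi/M,\qquad u=r-w .$$
The start is an *exit* if the next pair is 02. This requires $w\le(1+o(1))r$.

Otherwise play makes the *loop* $00,10,11,01$. Up to factors $1+o(1)$ its runs last $r$, $r/f$, $r/(fN)$ and $r/N$. The score $\psi$ is nonpositive after the first run, falls during the next two, and rises by less during the fourth. So the loop ends in another start.

The new value of $r$ is exactly the old one, because the four velocities of $\ell$ and $m$ cancel. Moreover,
$$w\text{ falls by }(\sigma+o(1))r,\qquad Me\text{ rises by }(\sigma\Lambda+o(1))r,\tag{2}$$
and the new value of $w$ is at least $(1-\sigma-o(1))r$. By (2), every start leads to an exit. At any moment in a run of $10$, $11$ or $01$ that leads directly on to a start, the value of $r$ at that start is
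$$(1+o(1))(\ell^-+f\ell^++m^-+Nm^+).\tag{3}$$

Call a start *good* if $Me\ge\frac32r$ and $w\ge r/(2N)$. Every loop ends in a good start.

LEMMA 3. *(a) Suppose player 1 enters type 2 from the pair 02, spends time $T$ in 20 and 21, and then switches to row 1. Then play continues through 11 and 01 to a good start with $w\ge MT/2$.*

*(b) Every regular CFP has a good exit.*

PROOF. (a) When player 1 enters type 2 we have $\ell\le0$, and when she leaves it $\ell\ge0$. Since $\ell$ falls in 22 and 21, the pair 20 is visited, and it begins with $\psi=0$ and $\ell,m\le0$. So at the switch to row 1 we have $\psi=-(1+o(1))MT$ and $\ell+m^+\le CT$.

Afterwards $\psi$ falls by at least $(2-o(1))m^-/N$ while row 1 is used, and rises by $(1+o(1))r/N$ in 01. By (3), $m^-\ge(1-o(1))r-CT$. Hence $\psi$ stays negative and ends below $-MT/2-r/(2N)$. In 01 the score $\phi$ falls by $(2+o(1))r$, so the start is good.

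(b) The same calculation, with $T=0$, applies to a switch $00\to10$. It therefore suffices to show that switches into row 1 occur at arbitrarily late times. Suppose not.

Player 1 cannot keep to one type forever, because player 2 would settle on the best type against it, and the table has no pure equilibrium. So $p_1\to0$, and player 1 enters types 0 and 2 at arbitrarily late times. Write $p_2,q_2$ for the total frequencies of type 2.

Row 0 is a best response only if $\ell,\phi\le0$, which implies $q_1\ge1/(2N)$. So player 2 uses both type 1 and type 2 at arbitrarily late times. At late times type 1 requires $p_2\ge1/(2N)$, while type 2 requires $p_2\le2/M$.

Take a late interval $[t,t']$ in which column 0 is used, beginning when player 2 leaves type 1 and ending when he enters type 2. Since $tp_2(t)\le t'p_2(t')$, we get
$$q_1(t')\le t/t'\le4N/M<1/(2N).$$
But player 1 must be using row 0 at $t'$, a contradiction. □

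**Inspections.** A *round* runs from one exit to the next, and primes denote values at the next exit. Consider a round that begins at a good exit. The following calculations hold up to errors $o(r+e)$. These errors are also $o(e)$, because $e\ge r/M$.

The pairs 00, 02 and 22 last $w$, $e$ and $e/M$. The score $m$ remains negative, so the next pair is 20. It begins with $\psi=0$, $\phi=e$, $\ell=-U$ and $m=-W$, where
$$U=u+e+e/M,\qquad W=w+e-(N-1)e/M .$$
It lasts at most $W/(N-1)$, and during it $\phi$ stays positive.

Put $\ell_0=W/(N-1)-U$, and let $T$ be the time spent in 20 and 21. There are three cases, and in each $r'$ is read from (3).

| Case | Condition | Play | $T$ | $r'$ |
|---|---|---|---|---|
| I | $\ell_0>e$ | $20,10$ | $U+e$ | $(N-1)(\ell_0-e)+fe$ |
| II | $e/2<\ell_0<e$ | $20,21,11$ | $(U+W+e)/N$ | $f(2\ell_0-e)+(N-1)(e-\ell_0)$ |
| III | $\ell_0<e/2$ | $20,21,01$ | $\frac{W}{N-1}+\frac e{2N}$ | $Ne/2-\ell_0$ |

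In every case $e\le r'\le C(r+e)$. As linear functions of $(r,w,e)$, the formulas in each case satisfy
$$\frac{\partial T}{\partial w}\cdot\frac{\partial r'}{\partial w}\le0,\qquad\Big|\frac{\partial r'}{\partial w}\Big|\ge1 .\tag{4}$$

Let $n$ be the number of loops from the next start to the next exit. By (2),
$$n\sigma r'=MT+O_N(r+e),\qquad e'=\Lambda T+O_N\big((r+e)/M\big).\tag{5}$$

Define the *size* of an exit by
$$S=r+z,\qquad\text{where } z=Ne/\Lambda .$$

LEMMA 4. *There are constants $c_1,C_1$, depending only on $k$ and $N$, such that every regular CFP reaches the set $\Omega$ of exits with*
$$c_1<e/r<C_1,\qquad w/r>1-\sigma-\tau .$$
*A round that begins in $\Omega$ ends in $\Omega$ and has the following properties.*

*(a) We have $cM\le n\le CM$, and $r,e,r',S'$ lie between $cS$ and $CS$. The duration of the round, and the value of $|\ell|+|\phi|+|m|+|\psi|$ throughout it, lie between $cS$ and $CMS$.*

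*(b) In case III, $z'=w+O(S/N)$ and $0\le S'-S-z/f=O(S/N)$.*

*(c) In cases I and II, $u\le r/N$, $z\le r/2$ and $S'\ge S-z$.*

*(d) If $Nu+2\Lambda z\le r$, then case I occurs, with $z'=Nu+2\Lambda z+O(S/N)$ and $S'=S-z+O(S/N)$.*

PROOF. Begin at any good exit. The round contains a good start with $w\ge MT/2$. In cases I and II this is Lemma 3(a). In case III we have $T\ge c(r+e)$, so a loop must occur, and the start that ends it will do. In particular the next exit is good.

If $j$ loops follow that start, then $MT/2\le(1+o(1))(j+1)r'$ and $Me'\ge\frac32(j+1)r'$. Hence $e'\ge0.7\,T$.

In case I, $T\ge(2-o(1))e$ and $r'\le r$. In the other cases $T\ge c(r+e)$. So for a suitable $c_1$ the ratio $h=e/r$ satisfies
$$\min(1.3\,h,\,2c_1)\le h'\le C(1+1/h).$$
Eventually $h>c_1$, and this persists. From then on $T$ and $r'$ are comparable to $r+e$, so (5) gives $cM\le n\le CM$. Each exit then ends a loop and so lies in $\Omega$.

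In (a), only the lower bound on the scores needs comment. In 00, 10, 11 and 01 we have $|\ell|+|m|\ge cS$. In 02 and 22 we have $|m|\ge cS$, in 20 we have $\phi\ge cS$, and in 21 we have $|\psi|\ge cS$.

By (5), $z'=NT+O_N(S/M)$. Up to $O_N(S/M)$, the table of cases gives
$$S'=r+(3+f)e,\qquad S'=r+3e+r',\qquad S'=r+(N+5)e/2$$
in cases I, II and III, respectively. Also $Ne/2=(1+1/f)z/\sigma$ and $cS\le e=O(S/N)$. The condition $\ell_0>e/2$ implies $r>Nu+(3N-5)e/2$. The condition $\ell_0>e$ is $N(U+e)<U+W+e$. Statements (b), (c) and (d) follow. □

## 6. Segments

A *segment* is an open line segment $\gamma\subset\Omega$ whose direction satisfies
$$|dr|+|d\bar\phi|/M+\|dX\|+\|dY\|\le\tau|d\bar\psi| .\tag{6}$$
We consider only segments reached from an interval of initial conditions, on a line that lies in no exceptional hyperplane. Then only countably many points of $\gamma$ ever meet a multiple tie, and we ignore them.

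Along $\gamma$ we have $dw=-(1+o(1))d\bar\psi$. So $r,e,X,Y$ vary by $O_N(\tau S)$. The *phase* $w/r$ is monotone, and its derivative is constant up to a factor $1+O(\tau)$.

Let $|\gamma|$ be the length of the range of the phase, and use the same notation for subintervals. Then $|\gamma|\le\sigma+2\tau<1$. Call $\gamma$ *full* if this range contains $[1-\sigma+\tau,\,1-\tau]$.

Group the points of $\gamma$ by their sequence of play up to the next exit. The images of these groups at that exit are the *children* of $\gamma$.

LEMMA 5. *Each child $\gamma'$ is a segment and is the affine image of an interval $I\subset\gamma$, with*
$$cM|I|\le|\gamma'|\le CM|I| .$$
*At most $C$ children are not full.*

PROOF. Two twins of player 1 are tied when $X_a-X_b+(a-b)L=0$. Against types 0, 1 and 2 the model velocity of $L$ is $1/N$, $-1-4N^2/M$ and $2N-1/N$. The velocity of $X_a-X_b$ vanishes against types 0 and 1, and is at most $N$ in absolute value against type 2. So the tie is crossed at speed at least $1/N$, in a direction determined by the sign of $a-b$ and the opponent's type. The same holds for player 2 against types 0 and 2.

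Hence at most $2k$ switches between twins occur within any one pair of types. There are thus at most $C$ possible sequences of play from an exit to the next start. Each is defined by linear inequalities, so it occurs on an interval $J\subset\gamma$.

Fix one such sequence, followed by $n$ loops with $cM\le n\le CM$. The resulting state is a linear function of the state at the exit.

First compute this function with the model velocities, putting $\delta=0$ in the equations for changes of type. Then $T$ and $r'$ are given by the table of cases, with $w=-\bar\psi$ and $e=-\bar\phi/M$, and
$$\bar\psi'=-MT+n\sigma r'+\cdots,\qquad\bar\phi'=-n\sigma\Lambda r'+\cdots .$$
The dots are linear forms in $(r,w,e)$ with coefficients bounded by $C$. Also $X'$ and $Y'$ are linear in $(r,w,e,X,Y)$ with coefficients bounded by $C$. This is because $X,Y,L,L^*$ have velocities bounded by $C$, and there are boundedly many ties between twins, each crossed at speed at least $1/N$.

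For the actual game the same linear equations are solved, with coefficients changed by $o(1)$. There are finitely many sequences to consider, so the solutions change by $o(1)$.

Now take a direction satisfying (6) with $d\bar\psi=-1$. By (4),
$$d\bar\psi'=-M\,\partial T/\partial w+n\sigma\,\partial r'/\partial w+O_N(M\tau)$$
has absolute value between $cM$ and $CM$, and its sign does not depend on $n$. The left side of (6) is at most $C$ for the image. This proves (6) for the children, and the bounds on expansion.

A start is an exit when some $y_{2_b}$ would become positive before the run of 00 ends. The values these scores would reach increase with $n$. As functions on $J$ they are affine, with slopes of one sign. So the number of loops is monotone on $J$ and changes by one at a time.

Consider any of its level intervals other than the first and last. At one endpoint $w'=(1+o(1))r'$. At the other the same equation held one loop earlier, so $w'=(1-\sigma+o(1))r'$. The child is therefore full. □

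Choose a point uniformly on a segment $\gamma_0$. Let $\gamma_1,\gamma_2,\dots$ be the successive children that contain its images, and let $S_j$ and $t_j$ be the size and time of its $j$th exit. Given $\gamma_j$, the image is uniform on $\gamma_j$. So a child with preimage $I$ has conditional probability $(1+O(\tau))|I|/|\gamma_j|$. For a full child this is at least $c/M$.

Let $R=CM$ be such that a round lasts at most $RS$. Put
$$Q(\gamma)=\sup_\gamma\,t/S,\qquad V(\gamma)=\frac{Q(\gamma)+4R}{|\gamma|}.$$
The next lemma adapts the one-step expansion estimate of billiard theory (see Chernov and Markarian 2006).

LEMMA 6. *There are $\vartheta=1-c$ and $K$, independent of $\varepsilon$, such that:*

*(a) $\mathbb E\,V(\gamma_j)\le\vartheta^jV(\gamma_0)+K$, and $\mathbb E[1/S_j]$ decays exponentially.*

*(b) If $j\ge C\log V(\gamma_0)$, then with probability at least $1/2$ the segment $\gamma_j$ is full and $Q(\gamma_j)\le4K+4$.*

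PROOF. By Lemma 5,
$$\mathbb E\Big[\frac{\mathbf 1\{\gamma_1\text{ not full}\}}{|\gamma_1|}\Big]\le\frac C{M|\gamma_0|},\qquad\mathbb E\frac1{|\gamma_1|}\le2+\frac1{2|\gamma_0|}.\tag{7}$$

Let $\rho$ be the supremum of $S/S'$ over a child, and let $\zeta=z/S\ge c$ at some point of $\gamma_0$. By Lemma 4, $\rho\le1-\zeta/(2f)+C\tau$ in case III. In cases I and II, which occupy phases of total length at most $1/N+o(1)$, we have $\rho\le1+2\zeta+C\tau$.

Full children have length at least $\sigma-2\tau$, and their preimages have total length at most $\sigma+2\tau$. The other children are covered by (7). Therefore
$$|\gamma_0|\;\mathbb E\frac{\rho}{|\gamma_1|}\le1-\frac\zeta{2f}+\frac{6\zeta}N+C\tau\le\vartheta,\tag{8}$$
where we may take $3/4\le\vartheta<1$. Iterating (8) shows that $\mathbb E[1/S_j]$ decays exponentially.

Since $Q(\gamma_1)\le\rho\,(Q(\gamma_0)+R)$, (7) and (8) give $\mathbb E\,V(\gamma_1)\le\vartheta V(\gamma_0)+8R$. This proves (a).

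For $j$ as in (b), we have $\mathbb E\,Q(\gamma_j)\le K+1$, so $Q(\gamma_j)>4K+4$ with probability at most $1/4$. By (7), $\mathbb E[1/|\gamma_{j-1}|]\le5$, so $\gamma_j$ fails to be full with probability at most $5C/M\le1/4$. □

Call a segment *ready* if it is full and $Q\le4K+4$. The state is always $t$ times an average of velocities, so
$$S+\|X\|+\|Y\|\le Ct.\tag{9}$$
On a ready segment, then, $(\|X\|+\|Y\|)/S$ is bounded independently of $\varepsilon$.

## 7. Steering

### 7.1. One round

We first record how $X$ and $Y$ change in a round that begins with $\|X\|+\|Y\|\le S/\delta$. While player 2 uses type 2 we have $m=-w+O(S/N)$ and $\bar\psi=O(S)$. While player 1 uses type 2 we have $\ell=-u+O(S/N)$ and $\bar\phi=O(S)$. So during these two periods, respectively,
$$L^*=-w/N+O(S/N^2),\qquad L=(w-r)/N+O(S/N^2).\tag{10}$$

The periods overlap only for a time $O(S/M)$. By (1), up to errors $O(S/N)$ and up to recentering, the round therefore does the following:

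- It adds a total of $z$ to coordinates $X_a$ for which $Y_a$ is within $O(S/N)$ of $\min Y$.
- It then adds a total of $z'$ to coordinates $Y_a$ for which the new $X_a$ is within $O(S/N)$ of $\max X$.

LEMMA 7. *Let $\gamma$ be full, with $\|X\|+\|Y\|\le S/\delta$ and $z\le S/4$. Let $0\le s\le S/4$.*

*(a) At least $cM$ full children have $z'=s+O(S/N)$ and $S'=S+z/f+O(S/N)$, with each player using only one twin in the round.*

*(b) If $s\ge5z$, at least $cM$ full children have $z'=s+O(S/N)$ and $S'=S-z+O(S/N)$.*

PROOF. By Lemma 5, any interval of phases of length $c$ contains at least $cM$ preimages of full children, with a smaller constant $c$.

(a) By (1) and (10), player 2 can switch between twins only if $w$ is within $O(S/N)$ of one of $k^2$ numbers determined by $\gamma$. Otherwise he uses a single twin $b$. In that case, while player 1 uses type 2, $X$ equals its initial value plus $zv_b$, up to $O_N(\tau S)$. So she can switch between twins only if $w$ is within $O(S/N)$ of one of $k^3$ further numbers.

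Hence there is an interval of values of $w$, of length $S/N$, lying between $s+2S/N$ and $s+O(S/N)$, on which neither switches. Its phases belong to $\gamma$ and give case III. Apply Lemma 4(b).

(b) Let $Nu+2\Lambda z$ range over $[s+S/N,\,s+2S/N]$. Since $2\Lambda<5$, these phases belong to $\gamma$. Apply Lemma 4(d). □

We call passing to such a child a *gain* or a *loss* with target $s$. The closure of the child's preimage may be taken inside $\gamma$.

The target $s$ is added to $Y$ in the current round and to $X$ in the next. We group these two additions into a *move* of size $s$: first add $s$ to $Y$ where $X$ is largest, then add $s$ to $X$ where $Y$ is smallest.

### 7.2. Small moves

Put $H=\max X-\min Y$. When $X$ and $Y$ are centered, all their coordinates are at most $kH$ in absolute value. The next lemma is a form of the classical conservation law for zero-sum games (Brown 1951, Hofbauer 1995, Harris 1998).

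LEMMA 8. *Let $\alpha>0$. For all large $j$, any $j$ moves of size $f/j$ increase $H$ by at most $\alpha$, whatever the initial $X$ and $Y$. This remains true if each addition may be divided among coordinates that are optimal within $j^{-2}$, and is subject to an error of at most $j^{-2}$.*

PROOF. Recentering does not affect $H$, since equal totals are added to $X$ and $Y$, so we omit it. Suppose the claim fails along a sequence $j\to\infty$. Translate so that initially $\max X=\min Y=0$.

Along a subsequence the initial values converge in the extended reals. The increments, as functions of the total size $s\in[0,f]$ of the moves made, converge uniformly to nondecreasing Lipschitz functions with $\sum\dot X_a=\sum\dot Y_a=1$.

For almost every $s$, $\dot Y_a>0$ implies $X_a=\max X$, and then $\dot X_a$ is the derivative of $\max X$. The corresponding statement holds for $\min Y$. Thus
$$\frac d{ds}\max X=\sum_a\dot X_a\dot Y_a=\frac d{ds}\min Y .$$
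So $H$ is constant in the limit, a contradiction. □

### 7.3. Circuits

Let $\lambda>0$ be a small constant depending only on $k$, and measure in units of $\nu=\lambda S$. Let $\tilde X$ be $X$ after the pending addition of $z$ at the smallest coordinate of $Y$.

A full segment is *in position* if $z\le k+4$ and, after relabeling the twins (in the same way for both players) and adding constant vectors,
$$Y_a=a+\eta_a,\qquad\tilde X_{a+1}=a+\xi_a\qquad(a=1,\dots,k).\tag{11}$$
Here indices are taken modulo $k$, and we require $\sum\xi_a=\sum\eta_a=0$ and $|\xi_a|,|\eta_a|\le1/(100k)$.

LEMMA 9. *There are $\chi>0$ and $n_0$, independent of $\varepsilon$, such that:*

*(a) Every ready segment leads, through at most $n_0$ full children, to a segment in position.*

*(b) From a segment in position, $2k$ further steps lead to another one, with at least $cM$ choices of full child at each step. This can be done so that $S$ is multiplied by a factor in $[1+\chi,2]$ (a rising circuit). It can also be done with a factor in $[1/2,1-\chi]$ (a falling circuit).*

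PROOF. Fix $j\ge8f/\lambda$ for which Lemma 8 holds with $\alpha=\lambda^2$. Since $\lambda$ and $j$ depend only on $k$, the errors $O(S/N)$ below are negligible for large $N$.

(a) First pass to a full child whose preimage has phase near $1/10$. By Lemma 4(b) this gives $z\le S/4$.

From a segment of size $S_0$, make $j$ gains with target $fS_0/j$. This multiplies $S$ by a factor between $3/2$ and 3, and increases $H$ by at most $\lambda^2S_0$. So $H/S$ is replaced by at most $\frac23(H/S+\lambda^2)$. After a number of repetitions that is bounded independently of $\varepsilon$, we have $H\le3\lambda^2S$. Throughout, $(\|X\|+\|Y\|)/S$ is bounded independently of $\varepsilon$, so Lemma 7 applies.

In units of $\nu$, all coordinates of $X$ and $Y$ are now at most $3k\lambda$ in absolute value. Make $k$ gains with targets $1,2,\dots,k$. Label as 1 the twin that player 1 uses in the first of these moves.

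Inductively, in move $a$ player 1 raises $Y_a$ to about $a$. If $a<k$, player 2 then uses a single twin whose $Y$-coordinate has not been raised, and we label it $a+1$. This raises $X_{a+1}$ to about $a$, so player 1 uses twin $a+1$ in the next move. If $a=k$, the smallest coordinate of $Y$ is $Y_1$, so the pending addition goes to $X_1$.

These steps change $S$ by a factor $1+O(\lambda)$. So (11) holds with errors $O(\lambda)$, and for small $\lambda$ the segment is in position.

(b) Use the targets $s_1,s_1',\dots,s_k,s_k'$, where $s_1=1/2$ and
$$s_a+s_a'=k+\tfrac72-\eta_a,\qquad s_a'+s_{a+1}=k+\tfrac72-\xi_a .\tag{12}$$
These equations are consistent because $\sum\xi_a=\sum\eta_a$. They give $|s_a-\frac12|\le0.02$ and $|s'_a-(k+3)|\le0.03$.

We claim that both players use twin $a$ in move $s_a$, and that they use twins $a$ and $a+1$, respectively, in move $s_a'$. Suppose first that all errors vanish, and argue by induction on $a$. Before move $s_a$ we have $Y_b=b$ for $b\ge a$ and $Y_b=b+k+\frac72$ for $b<a$. Also $X_a$ equals $k$ if $a=1$ and $a+k+2$ otherwise, which exceeds every other coordinate of $X$ by at least $1/2$.

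So player 1 uses twin $a$ in move $s_a$. Then $Y_a$ is still the smallest by at least $1/2$, so player 2 uses twin $a$, and player 1 uses it again in move $s'_a$. After that $Y_{a+1}$ is the smallest by at least 1. These margins exceed the errors, which proves the claim.

By (12), the moves cancel the errors $\xi_a,\eta_a$ and add the same amount to every coordinate. The size changes by a factor $1+O(\lambda)$, so the final segment is again in position.

Let each step with target $s_a$ be a gain. It adds between 0 and $(k+4)/f\le5/32$ to $S$. Since $s_a'>5s_a$ with room to spare, the step with target $s_a'$ may be either a gain, adding about $1/(2f)$, or a loss, subtracting about $1/2$. Choosing gains throughout gives a rising circuit. Choosing losses at these steps gives a falling one. We may take $\chi=\lambda/(3f)$. □

## 8. Recurrence and convergence

PROOF OF THEOREM 1. The equilibrium was treated in Lemma 2.

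Take an initial condition with a regular CFP, and an exit of that CFP in $\Omega$. Nearby initial conditions have the same play up to this exit. As in Lemma 1, their states at the exit are given by an affine map onto the hyperplane $m=0$. Choose a direction that this map sends to the $\bar\psi$-axis. Then a neighborhood of the initial condition is a union of parallel intervals, almost all of which lead to segments.

Countably many such neighborhoods cover almost all initial conditions, and every nonempty open set contains one. So we may work on a single segment $\gamma_0$. Below, $K_1,K_2,\dots$ are constants that may depend on the game and on $\gamma_0$.

*Nonconvergence and the lower bound.* By Lemma 4(a),
$$D(t)\ge\frac1{K_1(Q(\gamma_n)+R)}\qquad\text{for }t_n\le t\le t_{n+1}.$$
By Lemma 6(a), $\mathbb E\,Q(\gamma_n)$ is bounded. Fatou's lemma gives $\liminf Q(\gamma_n)<\infty$ almost surely, and hence $\limsup D(t)>0$.

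By Lemma 6(a) and the Borel–Cantelli lemma, almost surely $Q(\gamma_n)\le n^{3/2}$ for all large $n$, and $S_n$ grows at least exponentially. By (9), $n\le K_2\log t_n$ for large $n$. So $D(t)\ge(\log t)^{-2}$ for large $t$. A regular CFP never passes through the equilibrium, so the lower bound in (a) follows.

*The upper bound.* From a ready segment, pass to a segment in position and then make $j$ falling circuits. Each step has conditional probability at least $c/M$, so this chain has probability at least $(c/M)^{n_0+2kj}$.

At its end $S$ has been multiplied by at most $C^{n_0}(1-\chi)^j$, and $\|X\|+\|Y\|=O(S)$. By (9) and Lemma 4(a),
$$D\le K_3(1-\chi)^j$$
at that exit. Let $j$ be the integer part of a small fixed multiple of $\log n$. For large $n$ the chain then has probability at least $n^{-1/4}$ and yields $D\le n^{-2\mu}$, where $\mu>0$ depends only on $k,N,M$.

Between exits $n$ and $2n$, mark off $\lfloor\sqrt n\rfloor$ consecutive blocks of $\lfloor\sqrt n\rfloor$ rounds. Suppose a block begins with $V\le n^3$. By Lemma 6(b), its conditional probability of containing an exit with $D\le n^{-2\mu}$ is at least $\frac12n^{-1/4}$. By Lemma 6(a) and Markov's inequality, the probability that no block contains such an exit is at most
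$$\big(1-\tfrac12n^{-1/4}\big)^{\lfloor\sqrt n\rfloor}+K_4n^{-5/2}.$$

This is summable in $n$. So almost surely $\min_{s\le t_{2n}}D(s)\le n^{-2\mu}$ for all large $n$. By (9), $t_{n+1}\le(1+CR)t_n$, so the number of exits before time $t$ is eventually at least a fixed multiple of $\log t$. The upper bound follows. Since $D$ is positive and continuous, it also gives $\liminf D(t)=0$. Fubini's theorem completes the proof of (a).

*Convergence.* By Lemmas 6(b) and 9(a), $\gamma_0$ has a descendant in position. From there make a rising circuit whenever $S<1$ at the midpoint of the segment, and a falling circuit otherwise.

Each infinite sequence of choices gives nested intervals with nested closures, and so determines an initial condition. All its switches are simple, and its sizes are bounded above and away from zero. By Lemma 4(a) the times $t_n$ tend to infinity, so its CFP is regular. Its state is bounded, by Lemma 4(a) and (11). Thus $tD(t)$ is bounded.

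At every step there are at least $cM$ disjoint subintervals to choose from, each of relative length at least $c/M$. Divide a unit mass equally among the choices at each step. An interval of relative length $(c/M)^n$ meets at most two intervals of step $n$, so its mass is at most $2(cM)^{-n}$. Hence the initial conditions obtained have Hausdorff dimension at least
$$\theta=\frac{\log(cM)}{\log(M/c)} .$$

If a subset of $\mathbb R^d$ meets a positive measure family of parallel lines in sets of dimension at least $\theta>0$, then its dimension is at least $d-1+\theta$ (Mattila 1995, Theorem 7.7). Here $d=2\kappa-2$, and $\theta\to1$ as $M\to\infty$. Choosing $M$ so that $d-1+\theta\ge\beta$ proves (b). □

## 9. Discussion

Theorem 1 is consistent with the theorem of Krishna and Sjöström. The proof of part (b) shows that every open set of initial conditions contains regular paths with different sequences of play. So no cycle is followed from an open set. Volume preservation forbids the state from shrinking to zero on a set of positive measure. It does not forbid shrinking over arbitrarily long stretches, and such stretches are what bring the beliefs back to equilibrium.

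The best response dynamics is CFP in the time scale $s=\log t$. For that process the closest approach by time $s$ lies between $s^{-2}$ and $s^{-\mu}$, and the paths in part (b) converge exponentially fast. We have not tried to make the exponents sharp.

The games in $\mathcal U$ have payoffs of very different magnitudes, and we make no claim about how common their behavior is. The proof also uses continuous time in an essential way. The discrete process translates each piece of the state space rigidly, so it does not stretch segments. Whether it can return to equilibrium in the same manner is left open.

## References

Biggar, O., C. Papadimitriou (2026). Computing stable limit cycles of learning in games. arXiv:2602.11315.

Brown, G. W. (1951). Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, T. C. Koopmans, ed., Wiley, New York, 374–376.

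Chernov, N., R. Markarian (2006). *Chaotic Billiards*, American Mathematical Society, Providence.

Cowan, S. (1992). *Dynamical Systems Arising from Game Theory*, Ph.D. thesis, University of California, Berkeley.

Harris, C. (1998). On the rate of convergence of continuous-time fictitious play. *Games Econom. Behav.* **22** 238–259.

Hofbauer, J. (1995). *Stability for the best response dynamics*, preprint, Universität Wien.

Krishna, V., T. Sjöström (1998). On the convergence of fictitious play. *Math. Oper. Res.* **23** 479–511.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge.

Monderer, D., A. Sela (1997). *Fictitious play and no-cycling conditions*, preprint, The Technion and Universität Mannheim.

Robinson, J. (1951). An iterative method of solving a game. *Ann. of Math.* **54** 296–301.

Rosenmüller, J. (1971). Über Periodizitätseigenschaften spieltheoretischer Lernprozesse. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **17** 259–308.

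Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*, *Ann. of Math. Stud.* **52** 1–28.

Sparrow, C., S. van Strien, C. Harris (2008). Fictitious play in $3\times3$ games: the transition between periodic and chaotic behaviour. *Games Econom. Behav.* **63** 259–291.

van Strien, S., C. Sparrow (2011). Fictitious play in $3\times3$ games: chaos and dithering behaviour. *Games Econom. Behav.* **73** 262–286.
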